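# A SHARP CRITERION FOR BOUNDARY ARCS IN PARABOLIC OPTIMIZATION PROBLEMS WITH POINTWISE STATE CONSTRAINTS IN TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear-quadratic control problem for the heat equation with one time-dependent control, time-independent data, and a bound on a weighted mean of the state, imposed at all times. The weight and the control profile are nonnegative. We ask which weights allow the bound to be active on an interval. Let $h$ be the transfer function from the control to the mean. For constraints of infinite order satisfying regular variation and growth assumptions on $h$, the answer depends on whether $\partial_\xi\log|h(i\xi)|$ is square integrable at infinity. If it is not, the Lagrange multiplier is purely atomic. If it is, and if $h$ has no imaginary zeros and the stationary problem has a positive multiplier, the bound is active on the whole horizon except for two layers of fixed length. Both cases occur for smooth weights whose support touches that of the control.

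**Key words.** optimal control, heat equation, state constraints, boundary arcs, Lagrange multipliers, turnpike property

**AMS subject classifications.** 49K20, 49N10, 49N60, 35K20

## 1. Introduction.

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a convex polygonal or polyhedral domain, and let $\alpha>0$. We study the following problem for a control $q\in L^2(0,T)$:

$$\text{Minimize }\ \frac12\int_0^T\!\!\int_\Omega (u-u_d)^2\,dx\,dt+\frac\alpha2\int_0^T q(t)^2\,dt \tag{1.1a}$$

subject to

$$\partial_tu-\Delta u=f+q(t)\beta,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0, \tag{1.1b}$$

and the state constraint

$$\int_\Omega u(t,x)\,\omega(x)\,dx\le b\quad\text{in }[0,T]. \tag{1.1c}$$

The functions $f,u_d,\beta,\omega$ do not depend on time. This is the problem of Meidner, Rannacher, and Vexler [11], with the control space of their Remark 2.1 and without control bounds.

The error analysis in [11] admits every weight $\omega\in L^2(\Omega)$ and treats the multiplier $\mu$ of (1.1c) as a general measure. We ask how the weight determines this measure. In particular, for which weights can the optimal state stay on the constraint during an interval, called a *boundary arc*, with $\mu$ given there by a positive function?

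When the control acts directly on the constrained quantity, regularity results for multipliers are available; see Bonnans and Jaisson [4] and, for the Stokes equations, Leykekhman, Vexler, and Wagner [10]. For ordinary differential equations, the junctions with boundary arcs depend on the order of the constraint; see Jacobson, Lele, and Speyer [8] and Bonnans and Hermant [3]. Robbins [13] showed that an arc of order three can be reached in finite time through infinitely many touch points, a phenomenon related to Fuller's problem [14]. Betts and Campbell [2] observed that discretizing the heat equation in space produces constraints of arbitrarily high order. Christof [5] constructed a chattering control for a parabolic problem without state constraints. We know of no earlier criterion for the existence of arcs when the order is infinite.

Let $h(\zeta)=((\zeta-\Delta)^{-1}\beta,\omega)$. The constraint has infinite order if $h(i\xi)$ decays faster than every power of $\xi$. We assume that $\beta,\omega\ge0$ and that $\log h$ satisfies the regular variation and growth conditions of section 2. Our main result is that boundary arcs are governed by the condition

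$$\int^\infty\Big|\frac{d}{d\xi}\log|h(i\xi)|\Big|^2d\xi<\infty. \tag{1.2}$$

If (1.2) fails, then $\mu$ is a sum of Dirac measures, for every horizon (Theorem 4.1). Suppose in addition that $h$ has no imaginary zeros and that the stationary problem has a positive multiplier. Then there is $T_0$, independent of $T$, such that the set of active times in $[T_0,T-T_0]$ is

- the whole interval if (1.2) holds,
- finite if (1.2) fails

(Theorem 6.1). Neither the order of the constraint nor the supports of $\beta$ and $\omega$ decide between these cases. In section 7 we give a family of weights $\omega_\nu\in C_c^\infty(\Omega)$, $\nu>0$, with a common support touching that of $\beta$, for which (1.2) holds exactly when $\nu>\frac12$.

A heuristic explains (1.2). Put $g(\xi)\approx-2\log|h(i\xi)|$. While approaching an arc, the constrained quantity oscillates with a frequency $\xi(t)$ and an amplitude $e^{-g(\xi(t))}$. Complementarity fixes its phase relative to $\mu$, which forces $\dot\xi\asymp g'(\xi)^{-2}$. Thus (1.2) says that infinite frequency is reached in finite time. The proofs do not assume this picture. Arcs are obtained by an energy iteration in the spirit of the compact support results of Bernis [1] for operators of finite order. They are excluded by a unique continuation theorem, which is the main technical step.

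Distributed controls and active control bounds are not covered. When (1.2) fails, we do not prove that the active set is also finite in the two boundary layers.

Section 2 contains the assumptions and the optimality system, and section 3 a local representation of $\mu$. Section 4 treats the case in which (1.2) fails. Section 5 provides the stability estimates for the main theorem, which is proved in section 6. Examples follow in section 7.

## 2. Continuous problem.

We write $A=-\Delta$ with Dirichlet conditions and $(\cdot,\cdot)$ for the bilinear $L^2(\Omega)$ product. Further, $\hat v(\xi)=\int e^{-i\xi t}v(t)\,dt$ and $\langle\xi\rangle=2+|\xi|$. In sections 2–6, $x$ denotes a real frequency.

*Assumption 1.* We have $f,u_d,u_0,\beta,\omega\in L^2(\Omega)$ and $(u_0,\omega)<b$. The functions $\beta$ and $\omega$ are nonnegative and not identically zero.

The kernel $\vartheta(t)=(e^{-tA}\beta,\omega)$ is then positive for $t>0$, so sufficiently negative constant controls are Slater points. As in [11, Theorem 2.4], the unique solution $(\bar q,\bar u)$ admits a measure $\mu\ge0$ and an adjoint state

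$$\bar z(t)=\int_t^Te^{-(t'-t)A}(\bar u-u_d)\,dt'+\int_{(t,T]}e^{-(t'-t)A}\omega\,d\mu(t')$$

with $\alpha\bar q=-(\bar z,\beta)$. In terms of the slack $s=b-(\bar u,\omega)\ge0$, complementarity reads

$$\operatorname{supp}\mu\subset\mathcal A:=\{t\in[0,T]\mid s(t)=0\}.$$

The optimality system will be reduced to a convolution equation with the symbol

$$r(\xi)=\frac{h(i\xi)h(-i\xi)}{\alpha+M(\xi)},\qquad M(\xi)=((A^2+\xi^2)^{-1}\beta,\beta).$$

Note that $|M(\xi)|\le C(\operatorname{Re}\xi)^{-2}$ and that $r$ is even and nonnegative on $\mathbb R$.

*Assumption 2.* In each sector $|\arg\xi|\le\varphi<\frac\pi2$, the function $r$ has no zeros for large $|\xi|$. For some $\sigma\in(0,\frac12]$, the function $g=-\log r$ satisfies
$$g(\lambda\xi)/g(\lambda)\to\xi^\sigma\quad(\lambda\to\infty)$$
locally uniformly in $\operatorname{Re}\xi>0$.

Assumptions 1 and 2 hold throughout. By Cauchy's formula, the limit may be differentiated. In particular,
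$$xg'\sim\sigma g,\qquad x^2g''\sim-\sigma(1-\sigma)g,\qquad g(x)=x^{\sigma+o(1)}.$$
We fix $x_0$ so large that $g$ is defined for $\operatorname{Re}\xi\ge x_0$, $|\arg\xi|\le\frac\pi4$, and that the eventual monotonicity properties used below hold on $[x_0,\infty)$. We also require $g\ge1$ and $\frac\sigma2\le xg'/g\le\frac35$ there. On the real line we extend $g$ evenly, with the constant value $g(x_0)$ on $[-x_0,x_0]$. This extension is subadditive. We set

$$p=e^{g},\qquad \Lambda=\int_{x_0}^\infty g'(x)^2\,dx .$$

Condition (1.2) is equivalent to $\Lambda<\infty$, and to $\sum_i2^{-i}g(2^i)^2<\infty$. It can fail only if $\sigma=\frac12$. In that case we need a bound near the imaginary axis.

*Assumption 3* (used only if $\Lambda=\infty$). For large $|\xi|$ in
$$\Sigma=\{|\arg\xi|\le\tfrac\pi2-(\log|\xi|)^{-2}\},$$
we have $r(\xi)\ne0$ and $\log|1/r(\xi)|\le(1+o(1))g(|\xi|)$.

**Lemma 2.1.** *There is an integrable, exponentially decaying function $R$ with $\hat R=r$ such that, on every interval $J=(t_1,t_2)\subset(0,T)$,*

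$$s=R*(\mu|_J)+a, \tag{2.1}$$

*where $a$ is real analytic in $J$.*

*Proof.* The pair $Z=(\bar u,\bar z)$ solves $Z'=\mathcal HZ+(f,u_d)-(0,\omega)\mu$, where
$$\mathcal H(u,z)=(-Au-\alpha^{-1}(z,\beta)\beta,\ Az-u).$$
This is a bounded perturbation of a self-adjoint operator with compact resolvent. For real $\xi$ and $q=-\alpha^{-1}(z,\beta)$, the equation $(i\xi-\mathcal H)(u,z)=(0,-\omega)$ reduces to $(\alpha+M(\xi))q=-h(-i\xi)$. It gives $(u,\omega)=-r(\xi)$. The same computation excludes imaginary eigenvalues.

Hence $\|(\zeta-\mathcal H)^{-1}\|\le C/\langle\zeta\rangle$ for $|\operatorname{Re}\zeta|\le c\langle\operatorname{Im}\zeta\rangle$. By contour deformation, the inverse Fourier transform $E(t)$ of $(i\xi-\mathcal H)^{-1}$ is integrable, decays exponentially, and is analytic for $t\neq0$. Transforming the equation for $Z1_J$ yields, on $J$,

$$Z=E(\cdot-t_1)Z(t_1+)-E(\cdot-t_2)Z(t_2-)+E*\big((f,u_d)1_J-(0,\omega)\mu|_J\big). \tag{2.2}$$

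Pairing the first component with $\omega$ proves (2.1). ∎

## 3. Local representation of the multiplier.

By a *cutoff* we mean a compactly supported function $0\le\chi\le1$ of Gevrey order $\frac32$; see [7, Chapter 1]. Then $\|\chi\|_g:=\int|\hat\chi|e^g\,dx$ is finite, and subadditivity gives

$$|\hat v|\le e^{-g}\quad\Longrightarrow\quad|\widehat{\chi v}|\le\|\chi\|_g\,e^{-g}. \tag{3.1}$$

For real $v$ such that $p\hat v$ grows at most polynomially, define the distribution $Pv$ by

$$\langle Pv,\phi\rangle=\frac1\pi\operatorname{Re}\int_{x_0}^\infty p(x)\hat v(x)\hat\phi(-x)\,dx .$$

Thus $P$ inverts convolution with $R$ at high frequencies.

We will rotate this integral to the rays $\Gamma_\pm=x_0+e^{\pm i\pi/8}[0,\infty)$. Each such rotation is justified by inserting the factor $e^{-\varepsilon\xi^2}$ and letting $\varepsilon\to0$. For example, suppose that $v\in L^1$ vanishes on $(t-d,t+d)$. Splitting $v$ at $t$ and rotating the two parts in opposite directions gives

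$$|Pv(t)|\le C\|v\|_{L^1}\int_{\Gamma_+}|p(\xi)|e^{-d\operatorname{Im}\xi}\,|d\xi|. \tag{3.2}$$

**Lemma 3.1.** *Let $\chi$ be a cutoff supported in $(0,T)$, and let $v=\chi s$. Then $|\hat v|\le Ce^{-g}$ on $\mathbb R$, so that $s\in C^\infty(0,T)$. Moreover, $\rho:=\mu-Pv$ is real analytic in the interior of $\{\chi=1\}$.*

*Proof.* Use (2.1) with $J\supset\operatorname{supp}\chi$, and replace $\mu$ by $\mu|_J$. The first assertion follows from (3.1), since $r\le Ce^{-g}$ and $\chi a$ has Gevrey order $\frac32$.

Translate an interior point of $\{\chi=1\}$ to $0$. The function $\phi=R*\mu-v\in L^1$ equals $-a$ near $0$, so it is holomorphic near a disc $|t|\le d$. We have $\hat\rho=p\hat\phi$ for $|x|\ge x_0$, and the remaining frequencies contribute an entire function.

Write $\hat\phi=\Phi_++\Phi_-$, where $\Phi_+$ and $\Phi_-$ are the integrals of $e^{-i\xi t}\phi(t)$ over the polygonal paths $-id\to d\to\infty$ and $-\infty\to-d\to-id$. Then
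$$|\Phi_\pm(x\mp iy)|\le Ce^{-d\min(x,y)}\qquad(x,y\ge0).$$
After rotation to $\Gamma_\mp$, the integrals of $p\Phi_\pm e^{i\xi t}$ converge uniformly for small complex $t$. ∎

For the rest of this section let $\sigma=\frac12$. Consider an accumulation point of $\mathcal A$ in $(0,T)$, translated to $0$, and let $\chi=1$ on $[-d,d]$. By Rolle's theorem, all derivatives of $s$ vanish at $0$. Hence $v_\pm=v1_{\{\pm t>0\}}$ are smooth.

Let $W(x,y)$, $y>0$, be the Poisson integral of $g$. For $\xi=|x|+iy$ and $\varphi=\arg\xi$, dominated convergence gives

$$W(x,y)=\big(\cos\tfrac\varphi2+\sin\tfrac\varphi2+o(1)\big)g(|\xi|)\qquad(|\xi|\to\infty). \tag{3.3}$$

**Lemma 3.2.** *For $y\ge0$ there holds*

$$|\hat v_\pm(x\mp iy)|\le C\langle x+iy\rangle^3e^{-W(x,y)}. \tag{3.4}$$

*Proof.* For large $x$ let $k=xg'(x)$ and $n=\lfloor k\rfloor-2$. Since $xg'$ increases, the function $x'\mapsto x'^ke^{-g(x')}$ is maximal on $[x_0,\infty)$ at $x'=x$. Therefore $\|v^{(n)}\|_\infty\le Cx^ke^{-g(x)}$. Integrating by parts $n$ times gives $|\hat v_\pm(x)|\le Cx^3e^{-g(x)}$. Now apply the Poisson inequality to the bounded holomorphic functions $\hat v_\pm(\xi)(1\pm i\xi)^{-3}$. ∎

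By (3.3) and (3.4), $|p\hat v_\pm|\le Ce^{-cg(|\xi|)}$ on $\Gamma_\mp$. Consequently,

$$\rho_\pm(t)=\frac1\pi\operatorname{Re}\int_{\Gamma_\mp}p(\xi)\hat v_\pm(\xi)e^{i\xi t}\,d\xi\qquad(\pm t\le0)$$

is smooth up to $t=0$ and equals $Pv_\pm$ for $\pm t<0$. Using one-sided derivatives, we define

$$c_n=\frac1{n!}\big(\rho^{(n)}(0)+\rho_+^{(n)}(0)+\rho_-^{(n)}(0)\big).$$

If $G_\varepsilon$ is the Gaussian with Fourier transform $e^{-\varepsilon x^2}$, the same rotations show

$$c_0=\lim_{\varepsilon\to0}(G_\varepsilon*\mu)(0). \tag{3.5}$$

## 4. Analysis of the divergent case.

The aim of this section is the following result.

**Theorem 4.1.** *Let Assumptions 1–3 hold and $\Lambda=\infty$. Then $\mu$ is concentrated on the isolated points of $\mathcal A$ and the point $T$. In particular, it is a countable sum of Dirac measures.*

The proof rests on a unique continuation property.

**Proposition 4.2.** *Let $\Lambda=\infty$. In the setting of Lemma 3.2, suppose that $v_+$ does not vanish identically on any interval $(0,\varepsilon)$. Then $c_n=0$ for all $n$.*

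In subsections 4.1–4.3 we write $v$ for $v_+$ and assume, for a contradiction, that $c_k$ is the first nonzero coefficient.

### 4.1. Weighted complementarity.

For $w\ge0$ set

$$F_n(w)=\int_0^\infty t^ne^{-wt}v(t)\,dt,\qquad \ell(w)=\log\frac{F_0(0)}{F_0(w)} .$$

Since $v\ge0$, the functions $F_n$ are log-convex, and $\ell$ is increasing and concave. From $0\in\operatorname{supp}v$ and (3.4) we obtain

$$|\hat v(x-iy)|\le Ce^{-\ell(y)},\qquad (\sqrt2+o(1))g(w)\le\ell(w)=o(w). \tag{4.1}$$

Concavity gives $\ell'(w)\ge w^{-3}(\ell(w^3)-\ell(w))\ge w^{-2}$ for large $w$. The probability measure $e^{-wt}v\,dt/F_0(w)$ has mean $\ell'(w)$ and concentrates at $0$ as $w\to\infty$. With Jensen's inequality,

$$F_n(w)\ge c\,w^{-2n}e^{-\ell(w)},\qquad F_{n+1}(w)=o(F_n(w)). \tag{4.2}$$

**Lemma 4.3.** *Let $\xi=x-iy$ with $0\le y\le Y$ and $Y\ge 2x_0$. If $|x|\le Y$, then*

$$\log|\hat v(\xi)|\le-W(x,y)+\tfrac yY\big(C_1g(Y)-\ell(Y)\big)+C\log\langle\xi\rangle. \tag{4.3}$$

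*If $x\ge Y$, then*

$$\log|\hat v(\xi)|\le-\big(1-\tfrac yY\big)g(x)-\tfrac yY\ell(Y)+Cg(x)\tfrac{Y^2}{x^2}+C\log x. \tag{4.4}$$

*Proof.* We use the maximum principle in the strip $0<y<Y$, with horizontal variable $x'$, for $N=\log|\hat v(\xi)(1+i\xi)^{-3}|$.

The subharmonic function $N+W$ is bounded above by (3.4). Also, $W(x',Y)\le Cg(Y)(1+x'^2/Y^2)$. Thus $N+W$ has the harmonic majorant
$$C+\tfrac yY\Big[Cg(Y)\big(1+Y^{-2}(x'^2+\tfrac13(Y^2-y^2))\big)-\ell(Y)\Big],$$
which proves (4.3).

For $K=Cg(x)/x^2$ and all real $x'$, we have $g(x')\ge g(x)+g'(x)(x'-x)-K(x'-x)^2$. Hence $N$ has the harmonic majorant
$$C-\big(1-\tfrac yY\big)\big[g(x)+g'(x)(x'-x)\big]-\tfrac yY\ell(Y)+K\big((x'-x)^2+Y^2-y^2\big).$$
Taking $x'=x$ proves (4.4). ∎

**Lemma 4.4.** *There is $\delta\in(0,\frac12)$ such that, for each fixed $\theta\in(0,\delta/3]$, the integral*

$$I_\theta(w)=\int_{x_0+\delta w}^\infty p(x-i\theta w)\,\hat v(x-i\theta w)\,\overline{\hat v(x-i(1-\theta)w)}\,dx$$

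*satisfies*

$$\operatorname{Re}I_\theta(w)=-\pi(c_k+o(1))F_k(w)\qquad(w\to\infty). \tag{4.5}$$

*Proof.* Complementarity gives $\int e^{-wt}v\,d\mu=0$. The distribution $\mu-Pv$ equals $\rho+\rho_-$ on $(0,d)$, and $v$ vanishes to infinite order at $0$. Expanding $\rho+\rho_-$ to order $k$, we get

$$0=\sum_{n\le k}\frac{(\rho+\rho_-)^{(n)}(0)}{n!}F_n(w)+O(F_{k+1}(w)+e^{-cw})+\frac1\pi\operatorname{Re}\int_{x_0}^\infty p(\xi)\hat v(\xi)\hat v(-\xi-iw)\,d\xi .$$

Move the contour to the segment from $x_0$ to $x_0+(\delta-i\theta)w$, followed by a horizontal half-line. The half-line contributes $I_\theta(w)$.

On the segment, write $\hat v(-\xi-iw)=\int e^{i\xi t}e^{-wt}v\,dt$ and expand $e^{i\xi t}$ to order $k$. The polynomial terms contribute $\rho_+^{(n)}(0)F_n(w)/n!$, up to errors $O(e^{-cg(w)}F_n(w))$. The remainder is bounded by
$$\int|p\hat v|\,|\xi|^{k+1}F_{k+1}(w-y)\,|d\xi|.$$
By log-convexity and (4.2),
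$$F_{k+1}(w-y)\le F_{k+1}(w)\exp\big(\tfrac yw(\ell(w)+C\log w)\big).$$
Together with (4.3) for $Y=w$, this bounds the integrand by

$$C\langle\xi\rangle^CF_{k+1}(w)\exp\big(\operatorname{Re}g(\xi)-W(x,y)+2C_1\tfrac ywg(w)\big).$$

Let $\varphi$ be the angle between the segment and the real axis. Then $W-\operatorname{Re}g=(\sin\frac\varphi2+o(1))g(|\xi|)$, while $\frac ywg(w)\le(2\delta)^{2/5}\sin\varphi\;g(|\xi|)$. For a small $\delta$, independent of $\theta$, the remainder is therefore $O(F_{k+1}(w))$. Now (4.2) gives (4.5). ∎

In particular,

$$|I_\theta(w)|\ge c\,w^{-2k}e^{-\ell(w)}\quad\text{for large }w. \tag{4.6}$$

### 4.2. Improved decay.

We use (4.6) twice to improve the lower bound in (4.1).

**Lemma 4.5.** *There holds $\ell(w)/g(w)\to\infty$ as $w\to\infty$.*

*Proof.* Suppose that $\liminf\ell/g=\sqrt{2\varrho}<\infty$. Then $\varrho\ge1$. Write $\sqrt{x-iy}=a_1-ia_2$ and set

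$$U(x,y)=\begin{cases}a_1+\varrho a_2,&a_1\ge\varrho a_2,\\ \sqrt{2\varrho y},&\text{otherwise.}\end{cases}$$

We have $U\ge\sqrt{2\varrho y}$, with equality exactly for $x\le\frac12(\varrho-\varrho^{-1})y$. Locally uniformly for $x,y>0$,
$$\log|\hat v(w(x-iy))|\le-(U(x,y)+o(1))g(w).$$
Outside the sector $a_1\ge\varrho a_2$, this follows from (4.1). Inside, it is (3.4) if $\varrho=1$. If $\varrho>1$, it follows from the Phragmén–Lindelöf principle for $\hat v\exp((1-\varepsilon)(1+i\varrho)g)$, which is bounded on both sides of the sector.

By (3.4), the part of $I_\theta(w)$ with real part of the frequency beyond $Kw$ is $O(e^{-2\sqrt{2\varrho}\,g(w)})$ for a large constant $K$. On the remaining part, the integrand at the frequency $w(x-i\theta)$ is bounded by $\exp(-(E(x)+o(1))g(w))$, where
$$E(x)=U(x,\theta)-a_1(x,\theta)+U(x,1-\theta).$$
Choose $x_1$ strictly between $\frac12(\varrho-\varrho^{-1})$ and $\frac12\varrho$. As $\theta\to0$,

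$$E(x)\ge\sqrt{2\varrho}+\theta\Big(\frac{\varrho}{2\sqrt{x_1}}-\sqrt{\frac\varrho2}\Big)-O(\theta^2)\quad(\delta\le x\le x_1),$$
$$E(x)\ge U(x,1)-O(\theta)\quad(x_1\le x\le K).$$

For small $\theta$, both bounds exceed $\sqrt{2\varrho}$ by a positive constant. This contradicts (4.6). ∎

**Lemma 4.6.** *There holds $\ell(w)\ge w^{9/14-o(1)}$ as $w\to\infty$.*

*Proof.* Fix $\theta=\delta/3$. We will choose $\eta>0$ small and then $B\in(0,1)$ small. For $x\ge x_0$ define

$$H(\xi)=B\xi^{13/18},\qquad V=\operatorname{Re}g-\operatorname{Im}H,$$
$$Y(x)=\min\{x,-g'(x)/H''(x)\},\qquad \tilde\ell(Y(x))=V(x-iY(x)).$$

For fixed $B$, we have $Y(x)=x^{7/9+o(1)}$ and $\tilde\ell(y)=y^{9/14+o(1)}$.

(i) If $y=Y(x)\ge\eta x$, then $Bx^{13/18}\le Cg(x)/\eta$, and so $\tilde\ell(y)\le C_\eta g(y)$. By Lemma 4.5 there is $C_2$, independent of $B$, such that $\tilde\ell(y)<\ell(y)+C_2$ for all these $y$. It suffices to show that
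$$\tau_0:=\sup_y\frac{\tilde\ell(y)-\ell(y)-C_2}{y}\le0 .$$

Suppose that $\tau_0>0$. The supremum is then attained at some $w=Y(X)<\eta X$. Both $X$ and $w$ tend to infinity as $B\to0$. Since $X\le w^{9/7+o(1)}$,
$$\kappa:=g(X)w^2/X^2\ge w^{1/14-o(1)}.$$

Let $U(x,y)=V(x-iy)$ for $y\le Y(x)$, and $U(x,y)=\tilde\ell(y)$ otherwise. Apply the Phragmén–Lindelöf principle to $\hat v\,e^{g+iH-i\tau_0\xi}(1+i\xi)^{-3}$ in the region $x\ge x_0$, $0\le y\le Y(x)$, and use (4.1) outside it. This gives
$$|\hat v(x-iy)|\le C\langle\xi\rangle^3e^{-U(x,y)+\tau_0y},$$
with $C$ independent of $B$. The integrand of $I_\theta(w)$ is thus at most $C\langle\xi\rangle^6e^{\tau_0w-E(x)}$, where
$$E(x)=U(x,\theta w)+U(x,(1-\theta)w)-\operatorname{Re}g(x-i\theta w).$$

(ii) Put $x=X\lambda^2$. As $\eta\to0$ and $X\to\infty$, the quotient $E(x)/g(X)$ converges, uniformly for bounded $\lambda$, to $u(\lambda,\theta)+u(\lambda,1-\theta)-\lambda$. Here

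$$u(\lambda,y)=\begin{cases}\lambda+\frac95y\lambda^{-5/9},&\lambda\ge y^{9/14},\\ \frac{14}5y^{9/14},&\text{otherwise.}\end{cases}$$

The limit decreases for $\lambda\le(1-\theta)^{9/14}$ and equals $\lambda+\frac95\lambda^{-5/9}$ afterwards. Its unique minimum is attained at $\lambda=1$ and equals $\frac{14}5=\lim\tilde\ell(w)/g(X)$. For large $\lambda$ we also have $E(x)\ge g(x)/2$. Hence $E(x)\ge\tilde\ell(w)+cg(X+x)$ outside any fixed neighborhood of $\lambda=1$.

(iii) Near $\lambda=1$, Taylor expansion in the imaginary direction gives

$$E(x)=g(x)+wH'(x)+\kappa\Big\{\frac{(1-\theta)^2}8-\frac{23}{216}(1-3\theta+3\theta^2)+o(1)\Big\},$$

where $o(1)$ refers to $\lambda\to1$, $\eta\to0$, and $X\to\infty$. With $\theta=0$ and $x=X$, the same expansion represents $\tilde\ell(w)$. Since $g+wH'$ is minimal at $X$,
$$E(x)-\tilde\ell(w)\ge\Big(\frac{\theta(5-14\theta)}{72}+o(1)\Big)\kappa .$$

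Fix a small neighborhood of $\lambda=1$, and then $\eta$. As $\tilde\ell(w)-\tau_0w=\ell(w)+C_2$, steps (ii) and (iii) yield
$$|I_\theta(w)|\le Cw^Ce^{-\ell(w)-c\kappa}.$$
For small $B$, this contradicts (4.6). ∎

### 4.3. Proof of Proposition 4.2.

We integrate (4.5) against a weight chosen so that the left-hand side has the wrong sign. Let $j$ run through the sequence $3^ij_0$, where $j_0\in\{4\pi,8\pi\}$ is chosen so that $e^{ij/4}=\operatorname{sign}c_k$. Set $w_1=j^{11/4}$ and $\theta=\delta/3$. All $o(1)$ terms now refer to $j\to\infty$ and are uniform in the remaining variables.

(i) *Choice of the weight.* For $x\ge x_0$ define

$$Y(x)=\frac j{2g'(x)},\qquad \Xi(x)=2\int_{x_0}^xg'^2-2g(x)g'(x),$$

and let $x_w$ solve $Y(x_w)=w$. We have $\Xi'=-2gg''\sim2g'^2$. Hence $\Xi$ grows more slowly than any power, and it tends to infinity because $\Lambda=\infty$. The minimum

$$M_j=\min_{w\ge Y(x_0)}\Big(\frac{\ell(w)}w+\frac{\Xi(x_w)}j\Big)$$

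is therefore attained, and $M_j\to0$.

Call $j$ *bad* if the minimized expression is at most $M_j+1/j$ at some $w\le4w_1$. If $3j$ is bad, testing $M_j$ with the corresponding point gives $M_j\le M_{3j}+j^{-1+o(1)}$. If all large $j$ were bad, summation would give $M_j\le j^{-1+o(1)}$. But for bad $j$, Lemma 4.6 gives $M_j\ge j^{-55/56-o(1)}$. So arbitrarily large $j$ are not bad, and we consider only these.

The function $\tilde\ell(w)=w(M_j-\Xi(x_w)/j)$ then satisfies

$$\ell\ge\tilde\ell,\qquad \ell(w_*)=\tilde\ell(w_*)\ \text{ for some }w_*>4w_1,\qquad \ell(w)\ge\tilde\ell(w)+\frac wj\ \text{ for }w\le4w_1. \tag{4.7}$$

Put $\tau(x)=M_j-\frac2j\int_{x_0}^xg'^2$ and $L(x)=g'(x)^2/|g''(x)|\sim g(x)$. Direct computation gives, with $Y=Y(x)$,

$$\tilde\ell(Y)=g(x)+Y\tau(x),\qquad \tilde\ell'(Y)=\tau(x),\qquad \tilde\ell''(Y)=-L/Y^2 .$$

If $Y(x)\ge cw_1$, then $L\ge j^{7/4-o(1)}$, and therefore

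$$\frac Yx\sim\frac jL\le L^{-3/7+o(1)},\qquad \kappa:=\frac{LY^2}{x^2}\le L^{1/7+o(1)}. \tag{4.8}$$

Finally, $(\tilde\ell(u)/u)'=-g(x_u)/u^2$, and $g(x_u)\sim g(x_w)u/w$ for $u\asymp w\ge w_1$. For $\theta\le u\le\frac12$ and $w\ge w_1$, this implies

$$\tilde\ell(uw)+\tilde\ell((1-u)w)-\tilde\ell(w)=\big(-u\log u-(1-u)\log(1-u)+o(1)\big)L(x_w). \tag{4.9}$$

(ii) *The double integral.* In $I_\theta(w)$, move the half-line to the depth $w/2$. By (4.1), (4.9), and $g(w)=o(L(x_w))$, the vertical segment contributes $O(e^{-\tilde\ell(w)-cL(x_w)})$. Define

$$Q=\int_{w_1}^\infty\!\int_{x_0+\delta w}^\infty J\,dx\,dw,\qquad J=w^{2k}e^{\tilde\ell(w)}\,p(\xi)\,|\hat v(\xi)|^2,\qquad \xi=x-\tfrac i2w .$$

The integral converges absolutely by (3.4), since $\tilde\ell(w)/w\to-\infty$. On $[w_*,w_*+1]$, the function $w^{2k}e^{\tilde\ell}F_k$ is bounded below independently of $j$, by (4.2) and (4.7). Hence (4.5) gives

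$$\operatorname{Re}\big(e^{ij/4}Q\big)\le-c<0. \tag{4.10}$$

We will show that the left-hand side is at least $-o(1)$.

(iii) *Localization.* If $w\ge2Y(x)$, then $\operatorname{Re}g(\xi)\le(\frac12+o(1))L(x_w)$. Since $\log2>\frac12$, (4.1) and (4.9) give $|J|\le e^{-cL(x_w)}$. This region contributes $o(1)$.

If $w\le2Y(x)$, then (4.4) with $Y=Y(x)$ and (4.8) give

$$\log|J|\le-\Psi+L^{1/7+o(1)},\qquad \Psi:=g(x)+w\tau(x)-\tilde\ell(w)\ge cL\Big(\frac wY-1\Big)^2 .$$

When $Y(x)\le4w_1$, the last property in (4.7) adds the term $-w/j\le-j^{7/4}$ to this bound. Up to $o(1)$, we may therefore restrict $Q$ to the region

$$Y(x)\ge4w_1,\qquad w=Y(x)(1+u),\quad|u|\le\varepsilon:=L^{-5/12}.$$

(iv) *Integration in $w$.* Let $H$ be a primitive of $\tau$ that is real on the real axis, and set $S=\hat v\,e^{g+iH}$. By (4.4) and Taylor expansion,

$$|S(x-iy)|\le\exp\big(L^{1/7+o(1)}\big)\qquad(0\le y\le Y(x)). \tag{4.11}$$

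We can write

$$J=w^{2k}\,S(x-\tfrac i2w)\,\overline{S(x-\tfrac i2\bar w)}\;e^{\Phi},$$
$$\Phi=\tilde\ell(w)-g(x+\tfrac i2w)+iH(x+\tfrac i2w)-iH(x-\tfrac i2w).$$

By Assumption 2, $\tilde\ell$ extends holomorphically to a disc $|w/Y-1|\le c$, with $|\tilde\ell'''|\le CL/Y^3$. So $J$ is holomorphic in $w$ there. For complex $|u|\le2\varepsilon$, the identity $Yg'/2=j/4$ gives

$$\Phi=-\frac L2u^2-\frac{ij}4(1+u)+\frac{Y^2}8g''(x)+\frac{Y^3}{24}\tau''(x)+O(L\varepsilon^3+\kappa\varepsilon).$$

The error is $o(1)$. Shift the segment $|u|\le\varepsilon$ to $u=t-ij/(4L)$, $|t|\le\varepsilon$. This is allowed since $j/L=o(\varepsilon)$. The vertical sides contribute $O(e^{-cL^{1/6}})$. On the new segment,

$$\Phi=-\frac L2t^2-\frac{ij}4+\kappa_1(x)+o(1),$$

where $\kappa_1$ is real and $|\kappa_1|+x|\kappa_1'|\le C\kappa$.

(v) *Integration in $x$.* Divide the $x$-range into consecutive blocks of length $Y/10$, with $Y$ evaluated at the left endpoint. On each block, $Y$, $L$, and $e^{\kappa_1}$ are constant up to factors $1+o(1)$, by (4.8).

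Let $\mathcal I$ be the block translated by $-iY/2$. Both arguments of $S$ in (iv) lie within $3\varepsilon Y$ of the point of $\mathcal I$ with real part $x$. By (4.11) on the disc of radius $0.4Y$ about the midpoint of $\mathcal I$, the Taylor polynomial $\Pi$ of $S$ of degree $N=\lfloor L^{1/6}\rfloor$ approximates $S$ at all these arguments up to $e^{-N/2}$.

The $L^2$ Markov inequality [6] states that $\|\Pi'\|_{L^2(\mathcal I)}\le CN^2|\mathcal I|^{-1}\|\Pi\|_{L^2(\mathcal I)}$ for polynomials of degree $N$. Summing the Taylor series of $\Pi$, we obtain

$$\Big\|\sup_{|\zeta|\le3\varepsilon Y}|\Pi(\cdot+\zeta)-\Pi|\Big\|_{L^2(\mathcal I)}\le\big(e^{CN^2\varepsilon}-1\big)\|\Pi\|_{L^2(\mathcal I)}=o(1)\|\Pi\|_{L^2(\mathcal I)},$$

because $N^2\varepsilon\le L^{-1/12}$. The block therefore contributes

$$\gamma\,(1+o(1))\|\Pi\|^2_{L^2(\mathcal I)}+O(e^{-cL^{1/6}})$$

to $e^{ij/4}Q$, with some $\gamma>0$. The first term has nonnegative real part, and the errors sum to $o(1)$. This contradicts (4.10). ∎

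### 4.4. Proof of Theorem 4.1.

Since $r$ is even, Proposition 4.2 remains valid after reflection of time.

(i) Let $t^*\in(0,T)$ be an accumulation point of $\mathcal A$ that is not interior to $\mathcal A$. Proposition 4.2 applies on at least one side, so $c_0=0$. By (3.5), $\mu((t^*-\varepsilon,t^*+\varepsilon))=o(\varepsilon)$. By a covering argument, the set of all points with this property is $\mu$-null.

(ii) Let $(t_1,t_2)$ be a component of the interior of $\mathcal A$. By Lemma 3.1, $\mu$ has a real analytic density there. It remains to show that this density vanishes.

We have $t_1>0$ because $s(0)>0$. Move $t_1$ to $0$, reflect time, and choose $\chi$ so that $v_-=0$. For small $t>0$, the density at $-t$ is $m(t)=\rho(-t)+\rho_+(-t)$. By Proposition 4.2, all derivatives of $m$ vanish at $0$.

By Assumption 3 and (3.4), the ray $\Gamma_-$ can be moved to the lower boundary of $\Sigma$, where $|p\hat v_+|\le Ce^{-cg(|\xi|)}$. Thus
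$$\rho_+(-t)=\int e^{-\zeta t}\,d\varsigma(\zeta),\qquad\int e^{cg(|\zeta|)}d|\varsigma|<\infty,$$
with a smaller $c$, and $|\arg\zeta|=(\log|\zeta|)^{-2}$ on the support of $\varsigma$ for large $|\zeta|$. For small $\varepsilon$, we have $|e^{-\zeta t}|\le e$ in the domain
$$D=\{0<|t|<\varepsilon,\ |\arg t|<\tfrac\pi2-(\log|t|)^{-2}\}.$$
So $m$ is bounded and holomorphic in $D$.

For large $x$ and $n=\lfloor c'g(x)\rfloor$ with small $c'$, we have $|m^{(n)}|\le Cx^n$ in $D$. Taylor's formula then gives

$$\log|m(t)|\le C-c'g(x)\qquad\text{for }t\in D,\ |t|\le c''g(x)/x. \tag{4.12}$$

The map $t(u)=u\,(1-1/\log(1/u))$ sends a small right half-disc into $D$, and $|t(u)|\sim|u|$. Use (4.12) with $x=2^i$. Since $\sum_i2^{-i}g(2^i)^2=\infty$, the integral of $\log|m(t(u))|$ along the vertical diameter diverges to $-\infty$ at $0$. A bounded holomorphic function with this property vanishes identically [9, Chapter III]. Hence $m=0$. ∎

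## 5. Stability estimates.

We now consider long horizons. Let $(q_\infty,u_\infty)$ minimize $\frac12\|u-u_d\|^2+\frac\alpha2q^2$ subject to $Au=f+q\beta$ and $(u,\omega)\le b$. Denote the adjoint state and the multiplier by $z_\infty$ and $\mu_\infty$.

*Assumption 4.* We have $h(i\xi)\ne0$ for all $\xi\in\mathbb R$, and $\mu_\infty>0$.

The second condition means that the unconstrained stationary optimum violates the bound.

Fix a cutoff $\chi$ supported in $(-3,3)$ with $\chi=1$ on $[-2,2]$. For $t^*\in[5,T-5]$, we move $t^*$ to $0$ and define $v$ and $\rho$ as in Lemma 3.1. The next lemma is a turnpike estimate, obtained by an energy argument of the type used in [12].

**Lemma 5.1.** *Under Assumption 4, the constants in Lemmas 3.1 and 3.2 are independent of $T$ and $t^*$. As $\min(t^*,T-t^*)\to\infty$, we have $\|v\|_\infty\to0$ and $\rho\to\mu_\infty$ uniformly on $[-1,1]$.*

*Proof.* Let $\delta q,\delta u,\delta z$ denote the differences from the stationary solution.

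(i) For any control, the stationary optimality system shows that the cost equals $T$ times the stationary cost plus

$$\int_0^T\Big(\frac12\|\delta u\|^2+\frac\alpha2\delta q^2+\mu_\infty s\Big)dt-(z_\infty,\delta u(T)-\delta u(0)).$$

Let $\lambda_1$ be the first eigenvalue of $A$. The control $q_\infty-Ke^{-\lambda_1t}$ has the slack
$$-(e^{-tA}\delta u(0),\omega)+Ke^{-\lambda_1t}\int_0^t\vartheta(t')e^{\lambda_1t'}dt',$$
which is positive for all $t\ge0$ if $K$ is large. Compare with this control, and use $\|\delta u(t)\|\le C(1+\|\delta q\|_{L^2})$. For the optimal solution, the integral above and $\sup_t\|\delta u(t)\|$ are then bounded independently of $T$.

(ii) Consequently, $s>0$ on an interval $[0,t_0]$ independent of $T$. We also have
$$\alpha\bar q(t)=-\int_{(t,T]}\vartheta(t'-t)\,d\mu(t')+O(1).$$
Integrating over $(t_1-t_0,t_1)$ gives $\mu([t_1,t_1+1])\le C$ for $t_1\ge t_0$. Hence $\bar z$ is uniformly bounded. Applying (2.2) on $J=(t^*-4,t^*+4)$ makes all constants in Lemmas 3.1 and 3.2 uniform, including the bounds on the derivatives of $s$ and $\rho$.

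(iii) If $t_1<t_2$ are not atoms of $\mu$, the optimality system yields
$$\int_{t_1}^{t_2}\big(\|\delta u\|^2+\alpha\,\delta q^2+\mu_\infty s\big)dt=(\delta u,\delta z)(t_1)-(\delta u,\delta z)(t_2).$$
Let $T_1=\min(t^*,T-t^*)$. By (i), we can choose $t_1\le T_1/2$ and $t_2\ge T-T_1/2$ with $\|\delta u(t_i)\|^2\le C/T_1$. Thus $s(t^*+\cdot)\to0$ locally uniformly.

Applying (2.2) on $(0,T)$ to $(\delta u,\delta z)$ shows that every vague limit $\nu$ of the translates of $\mu-\mu_\infty dt$ satisfies $R*\nu=0$. Since $r$ is smooth and has no real zeros, $\nu=0$. Moreover, $Pv\to0$ in distributions, because $p\hat v$ is bounded and tends to zero pointwise. So $\rho\to\mu_\infty$ in distributions, and the convergence is uniform on $[-1,1]$ by (ii). ∎

The second estimate is a weighted Gårding inequality for $P$.

**Lemma 5.2.** *There is $\varepsilon>0$ with the following property. Let $X$ be large, and set*
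$$L=g(X),\qquad\gamma=\varepsilon X/L,\qquad\zeta(t)=1/\cosh(\gamma(t-t_0)).$$
*Let $v\ge0$ have compact support and satisfy $\hat v=O(e^{-g})$ and $\|v\|_\infty+\|v\|_{L^1}\le e^{-3L}$. Then*

$$\langle Pv,\zeta^2v\rangle\ge-Ce^{-L}\int\zeta^2v\,dt ,$$

*with $C$ independent of $X$, $t_0$, and $v$.*

*Proof.* We may take $t_0=0$. The frequencies below $X$ contribute at most $Xe^L\|v\|_{L^1}\int\zeta^2v$ in modulus, which is admissible.

For the others, put $\phi=\zeta v$, so that $\hat v(x)=\frac12\sum_\pm\hat\phi(x\pm i\gamma)$. We move the two integrals by $\mp i\gamma$; the required decay follows from (3.1). On the vertical segments at $x=X$ we have $|p|\le2e^L$. They therefore contribute at most

$$C\gamma e^L\sup_{0\le\lambda\le1}\int\zeta^\lambda v\int\zeta^{2-\lambda}v\le C\gamma e^L\|v\|_{L^1}\int\zeta^2v,$$

by Hölder's inequality. This is again admissible. Since $\zeta e^{\pm\gamma t}=1\pm\tanh\gamma t$, the remaining term is

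$$\frac1\pi\operatorname{Re}\int_X^\infty\Big(\operatorname{Re}p(x+i\gamma)\,|\hat\phi|^2-i\operatorname{Im}p(x+i\gamma)\,\hat\phi\,\overline{\hat\phi_1}\Big)dx,\qquad \phi_1=\phi\tanh\gamma t. \tag{5.1}$$

For $x\ge X$ we have $p(x+i\gamma)=p(x)(1+O(\varepsilon))$. Let $\varpi(x)=p(\max(|x|,X))$ and $\|\phi\|_*^2=\int\varpi|\hat\phi|^2$. The function $\log\varpi$ has Lipschitz constant at most $\varepsilon/\gamma$. The Fourier transform of $\tanh\gamma t$ is the principal value of $-i\pi/(\gamma\sinh(\pi x/2\gamma))$. Conjugation by $\varpi^{1/2}$ changes this convolution kernel by at most
$$\frac{C(e^{\varepsilon|x|/\gamma}-1)}{\gamma\,|\sinh(\pi x/2\gamma)|},$$
which has bounded integral. Thus $\|\phi_1\|_*\le C\|\phi\|_*$. For small $\varepsilon$, the expression (5.1) is at least

$$\frac1{2\pi}\int_X^\infty p|\hat\phi|^2dx-C\varepsilon\|\phi\|_*^2\ge-Ce^L\|\phi\|_{L^2}^2\ge-Ce^L\|v\|_\infty\int\zeta^2v .\qquad∎$$

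## 6. The criterion for boundary arcs.

**Theorem 6.1.** *Let Assumptions 1, 2, and 4 hold, and let Assumption 3 hold if $\Lambda=\infty$. There is $T_0$ such that the following is true for all $T>2T_0$.*

(a) *If $\Lambda<\infty$, then $[T_0,T-T_0]\subset\mathcal A$. On this interval, $\mu$ has a real analytic density that is at least $\mu_\infty/2$.*

(b) *If $\Lambda=\infty$, then $\mathcal A\cap[T_0,T-T_0]$ is finite.*

*Proof.* We use the notation of Lemma 5.1 at a point $t^*\in[T_0,T-T_0]$.

(a) With $\varepsilon$ from Lemma 5.2, set

$$X_n=2^nX,\qquad L_n=g(X_n),\qquad\gamma_n=\frac{\varepsilon X_n}{L_n},\qquad d_n=\frac{10L_n}{\gamma_n},$$
$$D_0=1,\qquad D_{n+1}=D_n-4d_n .$$

Since $\Lambda<\infty$, the sum $\sum_nd_n$ tends to zero as $X\to\infty$. We take $X$ so large that $D_n\ge\frac12$ for all $n$. Below, $o(L_n)$ refers to $X_n\to\infty$.

Mollifying indicator functions at the scale $d_n$ gives cutoffs $\chi_n$ supported in $[-D_n,D_n]$, equal to $1$ for $|t|\le D_n-d_n$, and satisfying $|\hat\chi_n(x)|\le C\exp(-c|d_nx|^{2/3})$. For every fixed $\eta>0$, we have $g(x)\le\eta^{\sigma/2}L_n$ for $x\le\eta X_n$. For $x\ge\eta X_n$ we have $g(x)=o((d_nx)^{2/3})$, because $d_nX_n\ge L_n^2$. It follows that

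$$\|\chi_n\|_g\le e^{o(L_n)},\qquad\int_{\Gamma_+}|p|e^{-d_n\operatorname{Im}\xi}|d\xi|\le e^{o(L_n)}. \tag{6.1}$$

Fix $X$ large enough for the estimates below. By Lemma 5.1, we can then choose $T_0$ so that $v\le e^{-4L_0}$ everywhere and $\rho\ge\frac34\mu_\infty$ on $[-1,1]$. We prove by induction that

$$v\le e^{-4L_n}\quad\text{on }[-D_n,D_n]. \tag{6.2}$$

Assume (6.2) up to the index $n$. Put $v_{-1}=v$ and $v_i=\chi_iv$, and let
$$\rho_n=\mu-Pv_n=\rho+\sum_{i=0}^nP(v_{i-1}-v_i).$$
The function $v_{i-1}-v_i$ vanishes for $|t|\le D_i-d_i$. It is bounded by $e^{-2L_i}$, since $L_i\le2L_{i-1}$. By (3.2) and (6.1), the $i$th term of the sum is at most $e^{-L_i}$ in modulus for $|t|\le D_i-2d_i$. Hence
$$\rho_n\ge\mu_\infty/2\qquad\text{for }|t|\le D_n-2d_n .$$

Let $|t_0|\le D_{n+1}$ and $\zeta=1/\cosh(\gamma_n(t-t_0))$. Choose a smooth function $0\le\psi\le1$, varying at the scale $d_n$, that equals $1$ for $|t-t_0|\le d_n$ and vanishes for $|t-t_0|\ge2d_n$. Complementarity gives

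$$0=\langle Pv_n,\zeta^2v_n\rangle+\langle\rho_n,\psi\zeta^2v_n\rangle+\langle\rho_n,(1-\psi)\zeta^2v_n\rangle .$$

By (3.1) and (6.1), $|\widehat{Pv_n}|\le e^{o(L_n)}$, and $\mu$ has bounded mass on $[-1,1]$. The function $(1-\psi)\zeta^2v_n$ and its first two derivatives are bounded by $e^{-20L_n+o(L_n)}$. The last term therefore obeys the same bound. Lemma 5.2 now yields

$$\Big(\frac{\mu_\infty}2-Ce^{-L_n}\Big)\int\zeta^2v_n\,dt\le e^{-20L_n+o(L_n)} .$$

As $v$ is uniformly Lipschitz continuous,
$$v(t_0)\le e^{-10L_n+o(L_n)}\le e^{-4L_{n+1}}.$$
This proves (6.2) for all $n$. Hence $s(t^*)=0$ for every $t^*\in[T_0,T-T_0]$.

After increasing $T_0$ by $3$, we have $v=0$ and $\mu=\rho$ near each such $t^*$. This gives the assertion on the density.

(b) Suppose that $t^*$ is an accumulation point of $\mathcal A$. Then $c_0=0$, by Proposition 4.2 if $t^*$ is not interior to $\mathcal A$, and by Theorem 4.1 and (3.5) if it is.

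On the other hand, $c_0=\rho(0)+\rho_+(0)+\rho_-(0)$. By Lemma 5.1 and dominated convergence on $\Gamma_\mp$, this tends to $\mu_\infty>0$ as $T_0\to\infty$. For large $T_0$, the set $\mathcal A$ therefore has no accumulation point in $[T_0,T-T_0]$. ∎

## 7. Examples.

Choose $c_\beta,c_\omega\in\Omega$ with
$$0<d:=|c_\beta-c_\omega|<\operatorname{dist}(c_\beta,\partial\Omega).$$
Let $a_0,a_1,\dots$ be positive numbers with $\sum_{k\ge0}a_k=d$. Let $\beta$ be the normalized indicator function of the ball of radius $a_0$ about $c_\beta$. Let $\omega$ be the convolution of the normalized indicator functions of the balls of radii $a_1,a_2,\dots$, centered at $c_\omega$. This is the radial version of the mollifier in [7, Theorem 1.3.5].

The function $\omega$ is smooth and nonnegative. Its support is the closed ball of radius $d-a_0$ about $c_\omega$, which we assume to lie in $\Omega$. The supports of $\beta$ and $\omega$ touch at one point. In the following families, $c>0$ is fixed by the condition $\sum_{k\ge1}a_k=d-a_0$.

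**Theorem 7.1.** *In both of the following cases, $h$ has no imaginary zeros.*

(a) *If $a_k=ck^{-\nu}$ for $k\ge1$, with $\nu>1$, then Assumption 2 holds with $\sigma=1/(2\nu)$, and $\Lambda<\infty$.*

(b) *If $a_k=ck^{-1}(\log(k+1))^{-1-\nu}$ for $k\ge1$, with $\nu>0$, then Assumptions 2 and 3 hold, and $g(x)\sim c'\sqrt x\,(\log x)^{-\nu}$. Thus $\Lambda<\infty$ if and only if $\nu>\frac12$.*

*Proof.* Let $m(z)$ be the mean of $e^{zx_1}$ over the unit ball. It is a normalized modified Bessel function, with simple, purely imaginary zeros. Let $\mathcal G_z$ be the Green's function of $A+z^2$. The mean value property for $\Delta y=z^2y$ gives

$$h(z^2)=\mathcal G_z(c_\omega,c_\beta)\prod_{k\ge0}m(a_kz).$$

(i) Let $\Phi_z$ be the decaying fundamental solution of $-\Delta+z^2$, with $\operatorname{Re}z>0$. If $z^2$ is imaginary, the squared modulus of any solution of $\Delta y=z^2y$ is subharmonic. So $|\Phi_z|$ decreases strictly with the radius, and the maximum principle gives
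$$|\mathcal G_z(c_\omega,c_\beta)-\Phi_z(d)|\le\max_{\partial\Omega}|\Phi_z(\cdot-c_\beta)|<|\Phi_z(d)|.$$
Together with $h(0)>0$, this excludes imaginary zeros of $h$.

(ii) Let $|z|$ be large and $\operatorname{Re}z\ge c|z|/\log^2|z|$. Cut off $\Phi_z(\cdot-c_\beta)$ outside a radius $d'$ with $d<d'<\operatorname{dist}(c_\beta,\partial\Omega)$. The resolvent estimate for $A$ then gives
$$\mathcal G_z(c_\omega,c_\beta)=\Phi_z(d)+O(|z|^Ce^{-d'\operatorname{Re}z}).$$
Since $\Phi_z(d)\sim Cz^{(n-3)/2}e^{-dz}$, we obtain, with $\psi(z)=z-\log m(z)$,

$$-\log h(z^2)=\sum_k\psi(a_kz)+O(\log|z|).$$

For $|z|\le1$ we have $\psi(z)=z+O(|z|^2)$. For $|z|\ge1$, the Bessel asymptotics give $\psi(z)=O(\log\langle z\rangle)$ in proper subsectors of the right half-plane, and
$$\operatorname{Re}\psi(z)\le C\log\langle z\rangle+\log(|z|/\operatorname{Re}z)$$
in the whole open half-plane.

(iii) In case (a), the sum is a Riemann sum. In proper subsectors it is asymptotic to
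$$(cz)^{1/\nu}\int_0^\infty\psi(u^{-\nu})\,du,$$
and the integral is positive.

In case (b), let $N$ be the number of indices with $a_k|z|\ge1$. Then
$$N\asymp\frac{|z|}{(\log|z|)^{1+\nu}},\qquad\sum_{k>N}a_k\sim\frac c\nu(\log|z|)^{-\nu}.$$
Both $\sum_{k\le N}\log\langle a_kz\rangle$ and $|z|^2\sum_{k>N}a_k^2$ are $O(N)$. In proper subsectors, therefore,
$$\sum_k\psi(a_kz)\sim\frac c\nu\,z(\log|z|)^{-\nu}.$$
In the whole region of (ii), the real part of the sum is at most
$$\operatorname{Re}z\sum_{k>N}a_k+CN\log\log|z|.$$

Adding the contributions of $z=\sqrt{i\xi}$ and $z=\sqrt{-i\xi}$, whose sum is $\sqrt{2\xi}$, proves the assertions. ∎

*Remark 7.2.* Consider the family (b), with data satisfying $(u_0,\omega)<b$ and $\mu_\infty>0$. All these weights have the same support and give constraints of infinite order. For $\nu>\frac12$, the optimal state stays on the constraint throughout $[T_0,T-T_0]$. For $\nu\le\frac12$, it touches the constraint only finitely often in this interval, and the whole multiplier is atomic.
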